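# A SHORT PROOF OF THE BIAS FORMULA FOR NUCLEAR NORM PENALIZED PANEL REGRESSION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In a panel regression with interactive fixed effects, the unobserved heterogeneity is a matrix of low rank. Least squares estimation under this rank constraint, as in Bai (2009) and Moon and Weidner (2015), is a non-convex problem. Moon and Weidner (2016), henceforth MW, replace the constraint by a nuclear norm penalty.[^1] Their main result, Theorem 5, gives the leading bias of the resulting slope estimator in a balanced linear panel. It applies when the penalty level lies between the sizes of the noise and of the factors, and the regressors are not too closely aligned with the factor structure.

MW reach this result through the profile objective function. They express it in singular values and import from Moon and Weidner (2015) the perturbation expansions of the least squares objective and of the principal components estimator. They then expand the nuclear norm of that estimator, and finally verify that the estimated rank is correct near the minimizer.

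Related results also require control of estimated singular values or singular spaces. Bach (2008) obtains a first order expansion for trace norm regression with matrices of fixed size and an invertible design, and studies the rank by perturbation theory. Farias, Li, and Peng (2021) find the analogous bias term for binary treatment regressors from the first order conditions. Their main task is to show that the estimated singular spaces are close to the true ones. Levi, Paulson, Perakis, and Zhang (2024) extend that analysis to several treatments.

In this paper we prove the theorem of MW by comparing the objective function at two points: the minimizer, and an explicit point obtained from a linear regression. Apart from expanding a square, the comparison needs only two elementary bounds on the nuclear norm, each proved in a few lines. There is no profiling, no perturbation theory and no preliminary consistency step. The rank and the singular vectors of the estimator never appear. The proof also dispenses with some of the original assumptions (see Section 5).

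The method is a dual certificate argument, and we borrow its standard parts.

- The certificate is of the type used by Fuchs (2004), Candès and Recht (2009), and Wainwright (2009). Zhang and Zhang (2012) give a general framework.
- Turning a certificate into an error bound follows Burger and Osher (2004) and Grasmair, Haltmeier, and Scherzer (2011).
- The closest version for the nuclear norm is Fadili, Peyré, Vaiter, Deledalle, and Salmon (2013), whose Lemma 2 is essentially our lower bound (3.1).

These error bounds are centered at the true parameter and give the order of the estimation error. We center at a point that already contains the bias, and add the quadratic upper bound (3.2). This is what identifies the leading term.

[^1]: Convergence rates for this estimator and its variants are given in Moon and Weidner (2026) and Beyhum and Gautier (2019).

## 2. Model

We observe $N\times T$ matrices $Y,X_1,\dots,X_K$ that satisfy

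$$Y=\beta\cdot X+\Gamma+e,\qquad \Gamma=\lambda f',$$

where $b\cdot X:=\sum_k b_kX_k$, $\lambda\in\mathbb R^{N\times R_0}$ and $f\in\mathbb R^{T\times R_0}$. The integers $K$ and $R_0$ are fixed. We work on the event $\operatorname{rank}(\Gamma)=R_0$, which holds with probability approaching one (wpa1) under Assumption 2 below. Take a singular value decomposition of $\Gamma$, with $s_1\ge\dots\ge s_{R_0}>0$, and define $J$ by

$$\Gamma=\sum_{r=1}^{R_0}s_r\,u_rv_r',\qquad J:=\sum_{r=1}^{R_0}u_rv_r'.$$

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The Euclidean norm of a vector is $\|\cdot\|$, and $\langle A,B\rangle:=\mathrm{Tr}(A'B)$. We use the textbook facts

$$\|A\|_{\rm F}\le\|A\|_*=\max_{\|Q\|_2\le1}\langle Q,A\rangle .$$

Let $P_\lambda=\sum_r u_ru_r'$ and $P_f=\sum_r v_rv_r'$ be the projectors on the column spaces of $\lambda$ and $f$. Put $M_\lambda=I-P_\lambda$, $M_f=I-P_f$, and

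$$A^\perp:=M_\lambda AM_f .$$

The map $A\mapsto A^\perp$ is an orthogonal projection for $\langle\cdot,\cdot\rangle$. It does not increase the spectral norm, and $\Gamma^\perp=J^\perp=0$. For every $N\times T$ matrix $A$,

$$A-A^\perp=P_\lambda A+M_\lambda AP_f=\sum_{r=1}^{R_0}\left[u_r(A'u_r)'+(M_\lambda Av_r)v_r'\right].\tag{2.1}$$

Since $J$ and $A^\perp$ have orthogonal column spaces and orthogonal row spaces, we also have

$$\|J+A^\perp\|_2=\max\left(1,\|A^\perp\|_2\right).\tag{2.2}$$

## 3. Penalized Estimation

Given $\psi>0$, let $(\widehat\beta,\widehat\Gamma)$ be any minimizer over $\mathbb R^K\times\mathbb R^{N\times T}$ of

$$L(b,G):=\|Y-b\cdot X-G\|_{\rm F}^2+2\psi\|G\|_* .$$

A minimizer exists when the $X_k$ are linearly independent, because $L$ is then continuous and coercive.

At $G=\Gamma$ the nuclear norm agrees with the linear function $\langle J,G\rangle$. All that we need to know about the penalty concerns the difference

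$$\rho(G):=\|G\|_*-\langle J,G\rangle .$$

**Lemma 1.** *For every $N\times T$ matrix $G$,*

$$\rho(G)\ge\|G^\perp\|_* .\tag{3.1}$$

*If $G^\perp=0$, then*

$$\rho(G)\le\frac{2R_0}{s_{R_0}}\,\|G-\Gamma\|_2^2 .\tag{3.2}$$

Appendix A derives the first bound from duality and the second from the triangle inequality.

## 4. Asymptotics of the Penalized Estimator

### 4.1. Assumptions

Define the $K\times K$ matrix $W_{NT}$ and the $K$-vectors $D_{NT}$ and $C_{NT}$ by

$$W_{NT,k\ell}:=\frac{\langle X_k^\perp,X_\ell^\perp\rangle}{NT},\qquad D_{NT,k}:=\frac{\langle X_k,J\rangle}{\sqrt{NT}},\qquad C_{NT,k}:=\frac{\langle X_k^\perp,e\rangle}{\sqrt{NT}} .$$

The penalty level $\psi=\psi_{NT}>0$ may be random.

**Assumption 2.** *The following conditions hold as $N,T\to\infty$.*

(i) $\|e\|_2/\psi\to_P0$ *and* $s_{R_0}/\psi\to_P\infty$.

(ii) $\|X_k\|_2=\mathcal O_P(\sqrt{NT})$ *and* $\langle X_k,e\rangle=o_P(\psi\sqrt{NT})$ *for each* $k$.

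(iii) $W_{NT}\to_PW>0$.

(iv) *For some* $\epsilon>0$,

$$\left\|\sum_{k=1}^K\left(W^{-1}D_{NT}\right)_k\frac{X_k^\perp}{\sqrt{NT}}\right\|_2<1-\epsilon,\qquad\text{wpa1}.$$

From here on we also work on the event $W_{NT}>0$. It holds wpa1 by (iii), and it implies that the $X_k$ are linearly independent.

### 4.2. Auxiliary Estimator

Lemma 1 suggests imposing $G^\perp=0$ and replacing $\|G\|_*$ by $\langle J,G\rangle$. This leaves a linear least squares problem, whose normal equations motivate the definitions

$$\begin{aligned}
\widetilde\beta&:=\beta+\frac{1}{\sqrt{NT}}\,W_{NT}^{-1}\left(\psi D_{NT}+C_{NT}\right),&\qquad E&:=e-(\widetilde\beta-\beta)\cdot X,\\
Z&:=\psi J+E^\perp,&\widetilde\Gamma&:=\Gamma+E-Z .
\end{aligned}$$

The pair $(\widetilde\beta,\widetilde\Gamma)$ is infeasible and serves only as a point of comparison. It satisfies

$$Y-\widetilde\beta\cdot X-\widetilde\Gamma=Z,\qquad \widetilde\Gamma^\perp=0,\qquad \langle X_k,Z\rangle=0\quad\text{for all }k.\tag{4.1}$$

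The first two identities are immediate. The third follows from the definition of $\widetilde\beta$, because

$$\langle X_k,Z\rangle=\sqrt{NT}\left(\psi D_{NT}+C_{NT}\right)_k-NT\left[W_{NT}(\widetilde\beta-\beta)\right]_k .$$

Now let Assumption 2 hold. We have $\|J\|_*=R_0$, and (2.1) gives $\|X_k-X_k^\perp\|_*\le2R_0\|X_k\|_2$. Therefore

$$|D_{NT,k}|\le\frac{R_0\|X_k\|_2}{\sqrt{NT}}=\mathcal O_P(1),\qquad |C_{NT,k}|\le\frac{|\langle X_k,e\rangle|+2R_0\|X_k\|_2\|e\|_2}{\sqrt{NT}}=o_P(\psi).$$

Together with (iii), these bounds yield

$$\frac{\sqrt{NT}}{\psi}\,(\widetilde\beta-\beta)=W^{-1}D_{NT}+o_P(1).\tag{4.2}$$

Substituting (4.2) into the definition of $E$ and using (i) and (ii), we find

$$\left\|\frac E\psi+\frac{(W^{-1}D_{NT})\cdot X}{\sqrt{NT}}\right\|_2=o_P(1).$$

Hence $\|E\|_2/\psi=\mathcal O_P(1)$ by (ii), and $\|E^\perp\|_2/\psi\le1-\epsilon+o_P(1)$ by (iv). We have proved the next lemma.

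**Lemma 3.** *Under Assumption 2, the expansion (4.2) holds, $\|E\|_2=\mathcal O_P(\psi)$, and $\|E^\perp\|_2\le(1-\epsilon/2)\psi$ wpa1.*

### 4.3. Nuclear Norm Penalized Estimator

It remains to compare $\widehat\beta$ with $\widetilde\beta$. This step is deterministic. Suppose that $\|E^\perp\|_2\le(1-\eta)\psi$ for some $\eta>0$, and put

$$\delta:=\frac{2R_0\left(\|E\|_2+\psi\right)^2}{\psi\,s_{R_0}} .$$

By (2.2) we have $\|Z\|_2=\psi$, so $\|\widetilde\Gamma-\Gamma\|_2\le\|E\|_2+\psi$. Since $\widetilde\Gamma^\perp=0$, inequality (3.2) gives $\rho(\widetilde\Gamma)\le\psi\delta$.

Let $H:=(\widehat\beta-\widetilde\beta)\cdot X+\widehat\Gamma-\widetilde\Gamma$, so that the residual at $(\widehat\beta,\widehat\Gamma)$ is $Z-H$. Then

$$\begin{aligned}
0&\ge L(\widehat\beta,\widehat\Gamma)-L(\widetilde\beta,\widetilde\Gamma)\\
&=\|H\|_{\rm F}^2-2\langle Z,H\rangle+2\psi\|\widehat\Gamma\|_*-2\psi\|\widetilde\Gamma\|_*\\
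&=\|H\|_{\rm F}^2+2\psi\rho(\widehat\Gamma)-2\langle E^\perp,\widehat\Gamma^\perp\rangle-2\psi\rho(\widetilde\Gamma)\\
&\ge\|H\|_{\rm F}^2+2\eta\psi\|\widehat\Gamma^\perp\|_*-2\psi^2\delta .
\end{aligned}$$

The first line is optimality, and the second expands the square. The third uses (4.1), which gives $\langle Z,H\rangle=\psi\langle J,\widehat\Gamma-\widetilde\Gamma\rangle+\langle E^\perp,\widehat\Gamma^\perp\rangle$. The fourth combines (3.1), the duality bound $\langle E^\perp,\widehat\Gamma^\perp\rangle\le(1-\eta)\psi\|\widehat\Gamma^\perp\|_*$, and $\rho(\widetilde\Gamma)\le\psi\delta$.

It follows that $\|H\|_{\rm F}\le\psi\sqrt{2\delta}$ and $\|\widehat\Gamma^\perp\|_*\le\psi\delta/\eta$. By the definition of $W_{NT}$, and using $\widetilde\Gamma^\perp=0$ once more,

$$\left[NT\,(\widehat\beta-\widetilde\beta)'W_{NT}(\widehat\beta-\widetilde\beta)\right]^{1/2}=\left\|\big[(\widehat\beta-\widetilde\beta)\cdot X\big]^\perp\right\|_{\rm F}=\|H^\perp-\widehat\Gamma^\perp\|_{\rm F}\le\|H\|_{\rm F}+\|\widehat\Gamma^\perp\|_* .$$

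This proves a finite sample bound.

**Theorem 4.** *Suppose that $\operatorname{rank}(\Gamma)=R_0$, $W_{NT}>0$, and $\|E^\perp\|_2\le(1-\eta)\psi$ for some $\eta>0$. Then every minimizer of $L$ satisfies*

$$\frac{\sqrt{NT}}{\psi}\left[(\widehat\beta-\widetilde\beta)'W_{NT}(\widehat\beta-\widetilde\beta)\right]^{1/2}\le\sqrt{2\delta}+\frac\delta\eta .$$

Under Assumption 2, Lemma 3 shows that Theorem 4 applies wpa1 with $\eta=\epsilon/2$, and that $\delta=\mathcal O_P(\psi/s_{R_0})=o_P(1)$. Because $W_{NT}\to_PW>0$, we get $\sqrt{NT}(\widehat\beta-\widetilde\beta)/\psi\to_P0$. Adding (4.2) completes the proof of the main result.

**Theorem 5.** *Under Assumption 2, a minimizer of $L$ exists wpa1, and any choice of minimizer satisfies*

$$\frac{\sqrt{NT}}{\psi_{NT}}\,(\widehat\beta-\beta)=W^{-1}D_{NT}+o_P(1).$$

## 5. Relation to the Original Statement

Theorem 5 of MW has the same conclusion. It is written there as convergence in probability to $W^{-1}D_{NT}$, which depends on $N$ and $T$, so it means that the difference tends to zero. Their expression for $D_{NT}$ is matched with ours in Appendix B.

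The hypotheses of MW are parts (iii) and (iv) of our Assumption 2, together with

$$\begin{gathered}
N/T\to a>0,\qquad \psi/\sqrt N\to\infty,\qquad \psi=o_P(\sqrt{NT}),\qquad s_{R_0}/\sqrt{NT}\to_Pc>0,\\
\|e\|_2=\mathcal O_P\big(\sqrt{\max(N,T)}\big),\qquad \|X_k\|_2=\mathcal O_P(\sqrt{NT}),\\
\langle X_k,e\rangle/(NT)=\mathcal O_P(N^{-1/2}),\qquad \|P_\lambda eP_f\|_2=\mathcal O_P(1).
\end{gathered}$$

The first line implies $\sqrt{\max(N,T)}/\psi\to0$ and $s_{R_0}/\psi\to_P\infty$. The bound on $\|e\|_2$ then gives part (i). Also $\langle X_k,e\rangle/(\psi\sqrt{NT})=\mathcal O_P(\sqrt T/\psi)=o_P(1)$, which gives part (ii). Theorem 5 above therefore contains the theorem of MW in full.

The condition on $P_\lambda eP_f$ is not needed. Assumption 2 also allows $N$ and $T$ to grow at different rates, and it allows $s_{R_0}$ to be of smaller order than $\sqrt{NT}$ as long as it dominates $\psi$. The expansions of the profile objectives in Lemma 3 and Theorem 4 of MW, which are the intermediate steps of their argument, are neither used nor reproved here.

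## Appendix A. Derivation of Inequalities (3.1) and (3.2)

If $\|Q\|_2\le1$, then $\|J+Q^\perp\|_2\le1$ by (2.2). Hence

$$\|G\|_*\ge\langle J+Q^\perp,G\rangle=\langle J,G\rangle+\langle Q,G^\perp\rangle .$$

Maximizing over $Q$ gives (3.1).

For (3.2), let $G^\perp=0$ and put $\Delta:=G-\Gamma$, $a_r:=\Delta'u_r$ and $c_r:=M_\lambda\Delta v_r$. Then

$$\begin{aligned}
\|G\|_*&=\left\|\sum_{r=1}^{R_0}\left[u_r\left(\tfrac{s_r}2v_r+a_r\right)'+\left(\tfrac{s_r}2u_r+c_r\right)v_r'\right]\right\|_*\\
&\le\sum_{r=1}^{R_0}\left(\left\|\tfrac{s_r}2v_r+a_r\right\|+\left\|\tfrac{s_r}2u_r+c_r\right\|\right)\\
&\le\sum_{r=1}^{R_0}\left(s_r+v_r'a_r+u_r'c_r+\frac{\|a_r\|^2+\|c_r\|^2}{s_r}\right)\\
&\le\langle J,G\rangle+\frac{2R_0}{s_{R_0}}\|\Delta\|_2^2 .
\end{aligned}$$

The first line applies (2.1) to $\Delta$, for which $\Delta^\perp=0$, and splits each term $s_ru_rv_r'$ of $\Gamma$ in half. The second is the triangle inequality with $\|xy'\|_*=\|x\|\|y\|$. The third applies $t\le s_r/4+t^2/s_r$ to each of the two lengths. The last uses $s_r+v_r'a_r=u_r'Gv_r$, $u_r'c_r=0$, and $\|a_r\|,\|c_r\|\le\|\Delta\|_2$. $\square$

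The second and third lines are an instance of the familiar bound $\|AB'\|_*\le(\|A\|_{\rm F}^2+\|B\|_{\rm F}^2)/2$; see Recht, Fazel, and Parrilo (2010).

## Appendix B. The Expression for $D_{NT}$

This appendix concerns only the translation between the two statements. MW write $D_{NT,k}=\mathrm{Tr}(X_kB)/\sqrt{NT}$ with $B=f(f'f)^{-1/2}(\lambda'\lambda)^{-1/2}\lambda'$, and they use the identity $\mathrm{Tr}(\Gamma B)=\|\Gamma\|_*$. That identity is an implicit normalization of $(\lambda,f)$, and under it $B'=J$.

To see this, put

$$U=\lambda(\lambda'\lambda)^{-1/2},\qquad V=f(f'f)^{-1/2},\qquad S=(\lambda'\lambda)^{1/2}(f'f)^{1/2}.$$

Then $U$ and $V$ have orthonormal columns, $\Gamma=USV'$ and $B'=UV'$. The identity reads $\mathrm{Tr}(S)=\|S\|_*$, which for invertible $S$ means that $S$ is symmetric positive definite. Diagonalizing $S$ then gives a singular value decomposition of $\Gamma$, and $J=UV'=B'$. This case covers $R_0=1$ and each of the usual normalizations $f'f/T=I$, $\lambda'\lambda/N=I$ and $\lambda'\lambda=f'f$. It places no restriction on $\Gamma$.

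The expression through $B$ does need the normalization. Take nonrandom $U$ and $V$ with two orthonormal columns, and let

$$\lambda=\sqrt N\,U\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad f=\sqrt T\,V\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

Let $K=1$, $e=0$, $N=T$, $\psi=N^{3/4}$ and $X_1=\Gamma+\Xi^\perp$, where $\Xi$ has independent standard normal entries. All hypotheses hold with $W=1$, and Theorem 5 gives the limit $D_{NT}=\|\Gamma\|_*/\sqrt{NT}=\sqrt{26}$, whereas $\mathrm{Tr}(X_1B)/\sqrt{NT}=5$. The definition through $J$ is valid for every factorization of $\Gamma$.
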